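# Confidence Intervals Without a Trusted Server: The Minimax Length for One Coefficient in Private Federated Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Nakada and Zhang argue that an untrusted server rules out accurate estimation of a sparse high-dimensional vector, and therefore construct their confidence intervals with a trusted server. We ask what distrust costs when only one regression coefficient is wanted. Consider $m$ machines with $n$ samples each, dimension $d$, sparsity $s$, and an $(\epsilon,\delta)$-private transcript. We show that the minimax interval length is, up to logarithmic factors,
$$\frac1{\sqrt{mn}}+\min\left\{\frac{\sqrt s\,d}{mn^2\epsilon^2},\ \sqrt{\frac{sd}{mn^3\epsilon^2}},\ \frac sn\right\}.$$
This holds when $s^3\le n\epsilon$, $s$ is below $n\epsilon^2$ by logarithmic factors, and $\delta$ is a sufficiently small inverse power of $mn$. The second term improves on the usual remainder of the de-biased estimator by a factor of up to $\sqrt s$. The upper bound is attained in polynomial time by randomly correcting the pilot estimate. The lower bound allows arbitrary interaction and data reuse, and rests on a new inequality for counting planted coordinates.

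## 1 Introduction

### 1.1 Overview

Zhang, Nakada and Zhang [1] study two kinds of federated server. For an untrusted server, which receives only privatized messages, they find that the error of sparse estimation grows with the ambient dimension. For a trusted server, they construct coordinate-wise confidence intervals of length $O(N^{-1/2})$, where $N=mn$. But an interval concerns one number, while their impossibility result concerns $d$ numbers. How short can an interval for one coefficient be when the server is untrusted?

Let $y=x^\top\beta+\xi$, let $\Sigma$ be the covariance of $x$, and let $\Theta_1$ be the first column of $\Sigma^{-1}$. Given pilot estimates $b$ of $\beta$ and $\theta$ of $\Theta_1$, the de-biased estimator adds to $b_1$ an average of $(\theta^\top x)(y-x^\top b)$. On fresh data its mean is
$$\beta_1-(\Theta_1-\theta)^\top\Sigma(\beta-b).\tag{1.1}$$
The average requires only one noisy number from each machine, so the difficulty lies in the pilots. Pooling privatized gradients gives a squared privacy error per coordinate of about
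$$V=\frac{d}{mn^2\epsilon^2},$$
while a single machine achieves about $1/n$. Cauchy–Schwarz then bounds the remainder in (1.1) by $s\min(V,1/n)$, apart from terms below $N^{-1/2}$.

Without privacy, the analogous product of errors is unavoidable [2]. Here it can be improved. The correct term is
$$\rho=\min\left\{\sqrt s\,V,\ \sqrt{sV/n},\ s/n\right\}.$$

| Dimension | Usual remainder | Minimax term $\rho$ |
|---|---|---|
| $d\le N\epsilon^2$ | $sV$ | $\sqrt s\,V$ |
| $N\epsilon^2\le d\le sN\epsilon^2$ | $s/n$ | $\sqrt{sV/n}$ |
| $d\ge sN\epsilon^2$ | $s/n$ | $s/n$ |

Our contributions are the following. All rates are up to logarithmic factors.

- We prove the lower bound $N^{-1/2}+\rho$ for every interactive protocol. In particular, when $d\ge sN\epsilon^2$, no protocol removes the bias $s/n$ of a single machine.
- We attain this length in polynomial time. The algorithm replaces $b$ by a randomized pilot, which may be less accurate in norm but whose errors cancel in (1.1).
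- We determine when root-$N$ inference is possible without a trusted server. This includes cases where $d>N$ and the usual remainder exceeds the standard error.

### 1.2 Related Work

De-biasing was developed in [3, 4, 5]. Cai and Guo [2] proved that its remainder is necessary when the design covariance is unknown, and our hard distributions are of their type. Averaging local de-biased estimators [6, 7] leaves a bias bound of order $s\log d/n$. Private inference on one parameter with a trusted curator is studied in [1, 8, 9]. For untrusted servers, estimation rates appear in [10, 11, 12], and the cost of dimension in sparse problems under information constraints appears in [13, 14]. We know of no earlier minimax result for one coefficient with sparse high-dimensional nuisance parameters and an untrusted server.

Our algorithm draws on several ideas. Estimating a second-order remainder is the theme of higher-order influence functions [15]. Butucea, Rohde and Steinberger [16] use interaction to turn a quadratic functional into a linear one under local privacy. We sample coordinates at several resolutions, as in frequency-moment estimation [17, 18], and combine the resolutions by randomized telescoping [19]. The pilots come from private iterative thresholding, as in [20, 1].

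Our lower bound is a many-party relative of the Gap-Hamming problem [21, 22]. Bounding the effect of each planted coordinate separately, in the manner of [13], loses a factor $\sqrt s$ here. Two ingredients are variants of known results. Lemma 2 is a max-information bound in the style of [23], and Lemma 3 is the infinitesimal form of the correlation inequality of [24]. We prove both.

**Notation.** The constants $c,C$ depend only on the confidence level and on the constant $L$ below. Throughout, $N$ is sufficiently large and $0<\epsilon\le1$. For $\delta>0$, put $\ell=\log(Nd/\delta)$ and write $A\preccurlyeq B$ if $A\le C\ell^CB$. We abbreviate $B\cup\{k\}$ to $B+k$. Total variation and Kullback–Leibler divergence are denoted by TV and KL.

## 2 Preliminaries

### 2.1 Differential Privacy

A randomized map $M$ is $(\epsilon,\delta)$-private if
$$\mathbb P(M(D)\in E)\le e^\epsilon\,\mathbb P(M(D')\in E)+\delta$$
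for all events $E$ and all datasets $D,D'$ differing in one record. We use two standard $(\epsilon,\delta)$-private mechanisms.

- **Gaussian mechanism** [25]. To a statistic of $\ell_2$-sensitivity $\Delta$, add independent normal noise of variance $C\Delta^2\log(2/\delta)/\epsilon^2$ in each coordinate.
- **NoisyHT** [26, 20]. For a statistic of $\ell_\infty$-sensitivity $\Delta$, select $j$ coordinates successively by largest noisy magnitude, and release their noisy values. All noise is independent Laplace noise of scale $C\Delta\sqrt{j\log(2/\delta)}/\epsilon$.

### 2.2 Federated Learning

Machine $i$ holds a dataset $D_i$ of $n$ records. The machines and the server exchange finitely many finite messages. Each message may depend on all earlier messages and on the sender's data and private randomness. The number of rounds is unrestricted, and data may be reused. The transcript $Z$ therefore satisfies
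$$\mathbb P(Z=z\mid D_1,\dots,D_m)=\prod_{i=1}^m f_i(z,D_i)\tag{2.1}$$
for nonnegative functions $f_i$, with the server's factor absorbed into $f_1$.

Because the server is untrusted, we require $Z$ itself to be $(\epsilon,\delta)$-private. Real-valued messages in our algorithm are rounded coordinatewise, with negligible error.

### 2.3 Problem Formulation

The $N$ records are independent copies of $(x,y)$. Here $y=x^\top\beta+\xi$, and $x\in\mathbb R^d$ and $\xi$ are independent and centered. Fix $L\ge4$. The class $\mathcal P$ is defined by three conditions.

- **(P)** $\|\beta\|_0\le s$, $\|\Theta_1\|_0\le s$ and $\|\beta\|_2\le L$.
- **(D1)** The noise $\xi$ and all unit projections of $x$ have sub-Gaussian norm at most $L$.
- **(D2)** The eigenvalues of $\Sigma$ lie in $[1/L,L]$.

Fix $\alpha\in(0,1/2)$ and define
$$\mathcal L=\inf\ \sup_{P\in\mathcal P}\mathbb E_P|J|.$$
The infimum is over private protocols and intervals $J=J(Z)$ such that $\mathbb P_P(\beta_1\in J)\ge1-\alpha$ for every $P\in\mathcal P$.

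## 3 A Lower Bound for the Untrusted Server

**Theorem 1.** *Suppose that $2\le s\le\sqrt n$, $s\log^2N\le n\epsilon^2$ and $0\le\delta\le N^{-7}$. Then*
$$\mathcal L\ge c\left(\frac1{\sqrt N}+\frac{\rho}{\log^2N}\right).$$
*The bound holds even if the data are Gaussian and every column of $\Sigma^{-1}$ is $s$-sparse.*

In our hard distributions, $\beta_1$ is determined by the number of weak confounders. The theorem thus reduces to a counting problem.

For $B\subset[p]$, let $P_B$ be the product law on $\{-1,1\}^p$ with coordinate means $\gamma\mathbf 1\{k\in B\}$. The machines hold independent vectors $A_1,\dots,A_m\sim P_B$ and run a protocol. Let $Q_B$ be the law of its transcript, and let $Q_j$ be the average of $Q_B$ over $|B|=j$. Let $\nu_i^B$ be the conditional law of $A_i$ given the transcript.

**Proposition 1.** *Suppose that $\gamma\le1/5$, $16\gamma^2\log p\le1$, $K\ge1$, $j+1\le p/2$, and*
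$$\eta:=4\gamma^2mK/p\le1/2.$$
*Suppose also that for each $|B|\le j$, with $Q_B$-probability at least $1-(mp)^{-2}$,*
$$\mathrm{KL}(\nu_i^{B'}\|P_{B'})\le K\quad\text{for all }i\text{ and all }B'\in\{B\}\cup\{B+l:l\notin B\}.\tag{3.1}$$
*Then*
$$\mathrm{TV}(Q_j,Q_{j+1})^2\le C\eta\left(\frac1{j+1}+\frac1K+\frac Kp\right)+\frac Cp.$$

Informally, a protocol can inspect a fraction $\eta$ of the coordinates. The term $\eta/(j+1)$ is what it learns by counting the planted coordinates that it finds. The term $\eta/K$ is what it learns by summing all coordinates. The proposition shows that, when $K/p$ is small, other interactive strategies do essentially no better.

## 4 An Optimal Confidence Interval

### 4.1 Algorithms for Inference

Each machine divides a fraction $1/\ell$ of its sample into $C\ell$ batches and saves the rest for the last step. Every query uses a fresh batch.

A query targets a vector $u+\mathbb E[x\,f(x,y)]$. Here $u$ is public, and $f$ is a public linear form with a known bound $M$ on its sub-Gaussian norm. The products $x_kf(x,y)$ are clipped at $\pm CM\ell$ before averaging. There are two kinds of query.

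- A **pooled query of size $j$** specifies at most $j$ coordinates. Every machine releases them through the Gaussian mechanism calibrated to $j$ coordinates, and the server averages the answers.
- A **local query of size $j$** is answered by machine 1, using NoisyHT with $j$ selections.

Put $\bar V=\max(V,s/N)$ and $s'=\lceil(2+L^2)s\rceil$. Let $C_0$ be a sufficiently large constant and $T=\lceil C_0\ell\rceil$.

**Algorithm 1: De-biasing with a randomly corrected pilot**

**Step 1 (pilots).** Start from $b=0$ and repeat the following $T$ times.

- Query $b+L^{-1}\mathbb E[x(y-x^\top b)]$. Use a pooled query of size $d$ if $\bar V\le1/n$, and otherwise a local query of size $\min(s'+1,d)$.
- Soft-threshold the answer at its $(s'+1)$-th largest magnitude, taken as zero if $d\le s'$.
- Project onto the Euclidean ball of radius $L$ to obtain the new $b$.

Obtain $\theta$ in the same way, querying $\theta+L^{-1}(e_1-\Sigma\theta)$. If $V\ge s/n$, set $w=0$ and go to Step 4.

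**Step 2 (sampling the gradient).** The target is $h=\mathbb E[x(y-x^\top b)]$. The server draws independent uniform variables $U_1,\dots,U_d$ on $[0,1]$. For $r=0,\dots,r_*=\lceil\log_4s\rceil$, put
$$F_r=\{k:U_k\le4^{-r}\},\qquad \tau_r=\ell^{C_0}2^{-r}\sqrt{\bar V}.$$
Make a pooled query of size $2d4^{-r}+C_0\ell$ on $F_r$, aborting if $F_r$ is larger. Let $h_k^r$ be the answer, replaced by zero if its magnitude is at most $\tau_r$. Set
$$\hat h_k=h_k^0+\sum_{r=1}^{r_*}4^r\,\mathbf 1\{k\in F_r\}\,(h_k^r-h_k^{r-1}).$$

**Step 3 (approximate inversion).** Put $v_0=\hat h$. For $0\le t<T$, make a local query of size $\min(\lceil n\epsilon\rceil,d)$ for $(I-\Sigma/L)v_t$. Soft-threshold the answer at
$$\lambda_t=\ell^{C_0}\|v_t\|_2/\sqrt{n\epsilon}$$
to obtain $v_{t+1}$. Set $w=L^{-1}\sum_{t<T}v_t$.

**Step 4 (de-biasing).** Put $\tilde b=b+w$. On its remaining data, each machine averages $(\theta^\top x)(y-x^\top\tilde b)$, clipped at $\pm C\ell(1+\|\tilde b\|_2)$. It releases the average through the Gaussian mechanism. The output $\hat\beta_1$ is $\tilde b_1$ plus the mean of these releases.

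The gain comes from Step 2. Querying a quarter as many coordinates halves the privacy noise, so every level contributes variance of order $\bar V$. The bias is that of the finest level, which is smaller by a factor $\sqrt s$ than that of the coarsest.

### 4.2 Theoretical Results

**Theorem 2.** *Suppose that $0<\delta<1$, $s^3\le n\epsilon$ and $s\ell^4\le n\epsilon^2$. Algorithm 1 runs in polynomial time and has an $(\epsilon,\delta)$-private transcript. For every $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$|\hat\beta_1-\beta_1|\le C\ell^C(N^{-1/2}+\rho).$$
*In particular, $\mathcal L\preccurlyeq N^{-1/2}+\rho$.*

*Suppose further that $\ell^{C'}\{\rho\sqrt N+(n\epsilon^2)^{-1}\}\to0$ for a sufficiently large constant $C'$, and that $\sigma^2=\operatorname{Var}\xi$ is bounded away from zero. Then*
$$\frac{\sqrt N(\hat\beta_1-\beta_1)}{\sigma\sqrt{\Theta_{11}}}\Rightarrow\mathcal N(0,1).$$

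Theorems 1 and 2 match up to powers of $\ell$. Under their common assumptions, and ignoring logarithms, root-$N$ intervals exist if and only if
$$m\lesssim\frac n{s^2}\qquad\text{or}\qquad d\lesssim n\epsilon^2\max\left\{\frac ns,\sqrt{\frac Ns}\right\}.$$

For example, take $\epsilon=1$, $s=n^{1/4}$, $m=n^{0.6}$ and $d=n^{1.7}$. The dimension exceeds the total sample size. The usual remainder $n^{-0.75}$ dominates the standard error $n^{-0.8}$. Nevertheless $\rho=n^{-0.825}$, so Algorithm 1 has the same limit law as the pooled non-private de-biased estimator.

The method also applies to the mean model of [1, Section 3], where no inversion is needed.

**Corollary 1.** *Let the records be $\mathcal N(\mu,I_d)$, with $\|\mu\|_0\le s$ and $\|\mu\|_2\le1$. Suppose that $2\le s\le\sqrt n$, $s\ell^4\le n\epsilon^2$ and $0<\delta\le N^{-7}$. The minimax interval length for $\|\mu\|_2^2$ is $N^{-1/2}+\rho$, up to powers of $\ell$.*

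## 5 Discussions and Future Work

An untrusted server can make the dimension matter even for a scalar target. The cost, however, is smaller than the errors of the pilots suggest.

Several questions remain open.

- For regression with $(n\epsilon)^{1/3}<s\le\sqrt n$, the lower bound holds, but Step 3 leaves a third-order error that can exceed it.
- The lower bound covers pure privacy, whereas the algorithm needs $\delta>0$.
- The algorithm uses $s$ and $L$, and we have not studied adaptation to them.

We have not optimized the logarithms or the restriction on $\delta$, and we have not evaluated the method numerically.

## A Proof of main results

We use two lemmas, which are proved in Appendix B.

**Lemma 1.** *Given the past, each of the following holds with probability at least $1-e^{-2\ell}$.*

*(a) A pooled query of size $j$ has error $\preccurlyeq M\big(N^{-1/2}+\sqrt{j/(mn^2\epsilon^2)}\big)$. This holds simultaneously for the answers that would be given on all $d$ coordinates.*

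*(b) A local query of size $j$ returns the $j$ entries of largest magnitude of a vector whose $\ell_\infty$ distance from the target is $\preccurlyeq M\big(n^{-1/2}+\sqrt j/(n\epsilon)\big)$.*

**Lemma 2.** *Let $D$ consist of $n$ independent records. Let $Z$ be a countably valued $(\epsilon,\delta)$-private output, with conditional mass function $P(z\mid D)$ and marginal $Q$. If $n\epsilon^2\ge9$, then*
$$\mathbb P\{P(Z\mid D)>e^{5n\epsilon^2}Q(Z)\}\le e^{-n\epsilon^2}+4n\delta.$$

### A.1 Proof of Theorem 1

Consider two priors, on each of which $\beta_1$ is constant, with values differing by $\Delta$. Suppose their transcript laws are within $(1-2\alpha)/2$ in total variation. An honest interval then contains both values with probability at least $(1-2\alpha)/2$ under either prior, so its expected length is at least $c\Delta$.

Applying this to standard Gaussian design and noise, with $\beta=0$ and $\beta=cN^{-1/2}e_1$, gives $\mathcal L\ge cN^{-1/2}$.

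We may therefore assume $\rho\ge N^{-1/2}$. Then $NV\ge n/s\ge s$, so $d\ge sn\epsilon^2$. By making surplus covariates independent noise, we may also replace $d$ by $\min(d,\lfloor sN\epsilon^2\rfloor)$. This changes $\rho$ by at most a constant factor. With $p=d-1$ and $H=\max(1,nV)$, we now have
$$sn\epsilon^2/2\le p\le sN,\qquad H\le s.\tag{A.1}$$

**The hard family.** Let $a^2=c_0V/(H\log^2N)$ for a small constant $c_0$. For $B\subset\{2,\dots,d\}$ with $|B|\le s-1$, take independent standard normal variables $x_1,y,\zeta_2,\dots,\zeta_d$, and set
$$v=(x_1+y)/\sqrt2,\qquad x_k=a\mathbf 1\{k\in B\}\,v+\zeta_k\quad(k\ge2).$$
Completing the square in $y$ gives
$$\beta_1=-\frac{a^2|B|}{2+a^2|B|},\qquad \beta_k=\frac{\sqrt2\,a\,\mathbf 1\{k\in B\}}{2+a^2|B|}\quad(k\ge2).\tag{A.2}$$
The covariance $\Sigma$ equals the identity outside the block indexed by $\{1\}\cup B$. It is close to the identity in operator norm, because $a^2s\le c_0s/n$. These laws therefore belong to $\mathcal P$, and their precision matrices have $s$-sparse columns.

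**Reduction to bits.** Condition on all pairs $(x_1,y)$, whose law does not depend on $B$. With probability $1-o(1)$, the vector $\mathbf v_i$ of values of $v$ on machine $i$ satisfies $\|\mathbf v_i\|_2^2\le2n$ for every $i$. We work on this event.

On machine $i$, a column in $B$ has likelihood ratio $\Lambda=\exp(t_iG-t_i^2/2)$ against $\mathcal N(0,I_n)$. Here $t_i=a\|\mathbf v_i\|_2$, and $G$ is standard normal under the null. Let $\Lambda'$ equal $\Lambda$ when $|G|\le6\sqrt{\log N}$, and $1$ otherwise. Set
$$\gamma=C_1a\sqrt{n\log N},\qquad g=(\Lambda'-\mathbb E_0\Lambda')/\gamma.$$
For a large absolute constant $C_1$,
$$|g|\le1,\qquad \mathbb E_0g=0,\qquad \mathbb E_0|1+\gamma g-\Lambda|\le N^{-10}.$$

Given $A_i\sim P_B$, machine $i$ simulates its columns independently, drawing column $k$ from the density $1+A_{ik}g$ relative to $\mathcal N(0,I_n)$. Its simulated data are within $N^{-9}$ of its real data in total variation. Running the protocol on the simulated data gives a protocol for the counting problem.

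**Verification of (3.1).** Fix $B$ and $i$. Let $P(z\mid D_i)$ be the transcript law when all other machines hold simulated data. This channel is $(\epsilon,\delta)$-private. Let $Q^\circ$ be its marginal when $D_i$ is real. Real records are conditionally independent, so Lemma 2 applies. Hence, for simulated $D_i$,
$$P(Z\mid D_i)\le e^{5n\epsilon^2}Q^\circ(Z)$$
except with probability $e^{-n\epsilon^2}+4n\delta+N^{-9}$. By Markov's inequality, each of
$$Q^\circ(Z)\le e^{n\epsilon^2}Q_B(Z),\qquad P(Z\mid A_i)\le e^{n\epsilon^2}P(Z\mid D_i)$$
fails with probability at most $e^{-n\epsilon^2}$. Thus $(d\nu_i^B/dP_B)(A_i)\le e^{7n\epsilon^2}$ except with probability $5nN^{-7}$.

Apply Markov's inequality again, with a union bound over $i$. Outside an event of $Q_B$-probability $5pN^{-6}\le(mp)^{-2}$, every $\nu_i^B$ assigns mass at most $1/p$ to the set where its density exceeds $e^{7n\epsilon^2}$. Passing from $B$ to $B+l$ increases the posterior, and its density relative to the prior, by at most a factor $2$. All these densities are at most $e^p$. The divergences in (3.1) are therefore at most $7n\epsilon^2+\log2+2$, and we may take $K=8n\epsilon^2$.

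**Conclusion.** We have $\gamma^2\le C_1^2c_0/\log N$ and $\eta\le C/(H\log N)$. Proposition 1 applies for small $c_0$. By (A.1), both $K/p$ and $1/K$ are at most $C/s$, and $p\ge sH\log^2N/2$. Consequently,
$$\mathrm{TV}(Q_j,Q_{j+1})\le\frac{C}{\sqrt{sH\log N}}\qquad\text{for }s/2\le j+1\le s-1.$$

Put $r=\lceil\sqrt{sH}/4\rceil\le s/2$. By the triangle inequality, the uniform priors on $|B|=s-1-r$ and $|B|=s-1$ give transcript laws at distance $o(1)$. Removing the simulation and the conditioning adds $o(1)$. By (A.2), the two values of $\beta_1$ differ by at least $ca^2r\ge c\rho/\log^2N$. ∎

### A.2 Proof of Theorem 2

Each record enters at most one release, which is $(\epsilon,\delta)$-private given the past. Later messages depend on that record only through this release. The transcript is therefore private. The running time is clearly polynomial.

Put $a=\min(\sqrt{\bar V},n^{-1/2})$. With probability $1-o(1)$, Lemma 1 holds for all queries. By Chernoff's bound, Step 2 aborts with probability $o(1)$.

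**Step 1.** Suppose that $z$ is soft-thresholded at its $(s'+1)$-th largest magnitude $\tau$, giving $z^+$. Let $F$ index its $s'$ largest entries. Write $S=\operatorname{supp}\beta$ and $e=z-\beta$. Then
$$(z_k^+)^2\le e_k^2-\tau^2\quad(k\in F\setminus S),$$
$$(z_k^+-\beta_k)^2\le(1+L^{-2})e_k^2+(1+L^2)\tau^2\quad(k\in S).$$
Since $|F\setminus S|\ge(1+L^2)s$, summing gives
$$\|z^+-\beta\|_2^2\le(1+L^{-2})\|e_{F\cup S}\|_2^2.$$
This also holds when $d\le s'$.

The target of the query is $\beta+(I-\Sigma/L)(b-\beta)$. Since $s\le n\epsilon^2$, Lemma 1 shows that the algorithm in effect thresholds a vector at $\ell_\infty$ distance $\preccurlyeq a$ from this target. Each iteration therefore multiplies the error by at most $1-L^{-2}/2$ and adds a term $\preccurlyeq\sqrt s\,a$.

The same argument applies to $\theta$. The vector $\Delta=\Theta_1-\theta$ is $(s+s')$-sparse, and $h=\Sigma(\beta-b)$. Hence
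$$\|h\|_2\preccurlyeq\sqrt s\,a,\qquad\|\Delta\|_2\preccurlyeq\sqrt s\,a,\qquad\|\Delta\|_1\preccurlyeq sa.\tag{A.3}$$

**Step 2.** Define $h_k^r$ for every $k$, whether queried or not. These variables are independent of $U_1,\dots,U_d$, because the batches and noise variances do not depend on the sets $F_r$.

Since $2^{-r}\sqrt{\bar V}\ge N^{-1/2}/2$, the answers at level $r$ have error at most $\tau_r/2$. Thus $|h_k^r-h_k|\le3\tau_r/2$ and $|h_k^r|\le2|h_k|$. Moreover, if $|h_k|\le\tau_{r_*}/2$, then $h_k^r=0$ at every level.

Condition on the pilots and on all $h_k^r$. The $\hat h_k$ are then independent, with means $h_k^{r_*}$ and standard deviations at most
$$\sum_{r=1}^{r_*}2^r\cdot\tfrac92\tau_r=\tfrac92r_*\tau_0.$$
At most $4\|h\|_2^2/\tau_{r_*}^2$ of them can be nonzero. Since $\tau_0^2/\tau_{r_*}^2\le4s$, we get $\mathbb E\|\hat h\|_2^2\preccurlyeq s\|h\|_2^2$. By the Markov and Chebyshev inequalities, with probability at least $1-\alpha/2$,
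$$\|\hat h\|_2\preccurlyeq sa,\qquad|\Delta^\top(\hat h-h)|\preccurlyeq\|\Delta\|_1\sqrt{\bar V/s}+\|\Delta\|_2\sqrt{\bar V}\preccurlyeq a\sqrt{s\bar V}.\tag{A.4}$$

**Step 3.** Let $z_t=(I-\Sigma/L)v_t$. Its $j$-th largest magnitude is at most $\|v_t\|_2/\sqrt j$. By Lemma 1(b), the local answer, with zeros in the unreported positions, is within $\lambda_t$ of $z_t$ in every coordinate.

Soft thresholding then gives $|v_{t+1,k}|\le|z_{t,k}|$ for all $k$, and $\|v_{t+1}-z_t\|_\infty\le2\lambda_t$. In particular, $\|v_{t+1}\|_2\le(1-L^{-2})\|v_t\|_2$. The telescoping identity
$$\Sigma w=\hat h-v_T+\sum_{t<T}(v_{t+1}-z_t)$$
now yields
$$\|w\|_2\preccurlyeq sa,\qquad\|\Sigma w-\hat h\|_\infty\preccurlyeq\frac{sa}{\sqrt{n\epsilon}}.\tag{A.5}$$

**Step 4.** With probability $1-o(1)$, no summand is clipped. By (1.1) and (A.3)–(A.5), the conditional bias of the unclipped estimator has magnitude
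$$|\Delta^\top(h-\Sigma w)|\preccurlyeq a\sqrt{s\bar V}+\frac{s^2a^2}{\sqrt{n\epsilon}}\le2a\sqrt{s\bar V},$$
where we used $s^3\le n\epsilon$. There are three cases.

- If $s/N\le V<s/n$, then $a\sqrt{s\bar V}=\rho$.
- If $V<s/N$, then $a\sqrt{s\bar V}\le s/\sqrt{nN}\le n^{-1/6}N^{-1/2}$.
- If $V\ge s/n$, then $w=0$, and (A.3) directly gives a bias $\preccurlyeq s/n=\rho$.

Because $sa\le1$, the sampling error is $\preccurlyeq N^{-1/2}$. The privacy noise is $\preccurlyeq(Nn\epsilon^2)^{-1/2}$. This proves the first assertion.

Under the additional assumptions, the same moment bounds make the bias and the privacy noise $o_P(N^{-1/2})$. They also give $\|\theta-\Theta_1\|_2+\|\tilde b-\beta\|_2=o_P(1)$. Step 4 averages $(1-o(1))N$ conditionally independent summands, each differing from $(\Theta_1^\top x)\xi$ by $o_P(1)$ in conditional $L^2$. Lyapunov's theorem completes the proof. ∎

### A.3 Proof of Corollary 1

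For the lower bound, repeat Section A.1 with $v\equiv1$, so that $\|\mu\|_2^2=a^2|B|$. Two points near $\mu=e_1/2$ give the term $N^{-1/2}$.

For the upper bound, query coordinate means, for which Lemma 1 holds unchanged. Run Step 1 with target $\mu$ and Step 2 with $h=\mu-b$, taking $\hat h=0$ if $V\ge s/n$. One final scalar query estimates
$$(2b+\hat h)^\top\mu-\|b\|_2^2-\hat h^\top b=\|\mu\|_2^2+h^\top(\hat h-h).$$
The vector $h$ is $O(s)$-sparse, so (A.3) and (A.4) apply with $\Delta=h$. Since $s\le\sqrt n$, the total error is $\preccurlyeq N^{-1/2}+\rho$. ∎

## B Proofs of auxiliary results

### B.1 Proof of Proposition 1

Write $\omega=(mp)^{-2}$. Fix $B$, and call a transcript *good* if (3.1) holds. Averages, denoted by $\operatorname{avg}$, run over $k\notin B$ or over ordered pairs of distinct $k,l\notin B$.

Let $\langle\cdot\rangle_i$ denote expectation under $\nu_i^B$. Inside this bracket, $A_k$ means the $k$-th bit of machine $i$. Put
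$$u_{ik}=\langle A_k\rangle_i,\qquad c_{ikl}=\langle A_kA_l\rangle_i.$$
By (2.1), the inputs are conditionally independent given the transcript. For functions $F_i$ we therefore have
$$\mathbb E_{Q_B}\prod_i\langle F_i\rangle_i=\prod_i\mathbb E_{P_B}F_i.\tag{B.1}$$

**Lemma 3.** *For $i\ne i'$,*
$$\mathbb E_{Q_B}\Big(\sum_{k\notin B}u_{ik}u_{i'k}\Big)^2\le2\,\mathbb E_{Q_B}\big[\mathrm{KL}(\nu_i^B\|P_B)+\mathrm{KL}(\nu_{i'}^B\|P_B)\big].$$

Each divergence is always at most $p$, so the right side is at most $4(K+p\omega)$.

**Step 1: weights on uninspected coordinates.** With the convention $A_0=1$, define
$$\bar u_{ik}(B)=\max_{h\in B\cup\{0\}}|\langle A_kA_h\rangle_i|,\qquad\bar c_{ikl}=\max_{h\in B\cup\{0\}}|\langle A_kA_lA_h\rangle_i|.$$
If $\mathrm{KL}(\nu_i^B\|P_B)\le K$, then
$$\sum_k\bar u_{ik}^2\le2K,\qquad\sum_{k\ne l}\bar c_{ikl}^2\le CK^2.\tag{B.2}$$

To see this, fix the maximizing indices and use the variational inequality $\langle F\rangle_i\le K+\log\mathbb E_{P_B}e^F$. Under $P_B$, the products $A_kA_{h(k)}$ are independent uniform signs, which gives the first bound. For the second, take $\|M\|_F=1$. Given the bits in $B$, the sum $F=\sum_{k\ne l}M_{kl}A_kA_lA_{h(k,l)}$ is a Rademacher chaos with unit Frobenius norm. The Hanson–Wright inequality gives $\mathbb E e^{cF}\le2$, so $\langle F\rangle_i\le CK$. Now maximize over $M$.

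Define
$$v(B,k)=\gamma^2\sum_i\bar u_{ik}(B)^2,\qquad g(B,k)=(1-v(B,k))_+,$$
$$\phi(B,k)=\frac{g(B,k)}{\max\{\operatorname{avg}_kg(B,k),\,1/2\}}.$$
We always have $0\le\phi\le2$ and $\operatorname{avg}_k\phi\le1$. On good transcripts, (B.2) gives $\operatorname{avg}_kg\ge1-\eta$, so $\operatorname{avg}_k\phi=1$.

**Step 2: removing a planted coordinate.** Draw $B'$ uniformly among sets of size $j+1$, and then $Z\sim Q_{B'}$. For $k\in B'$, put
$$W_k=\phi(B'\setminus\{k\},k)\,\frac{Q_{B'\setminus\{k\}}(Z)}{Q_{B'}(Z)},$$
and let $\bar W$ be the mean of these weights. For any set $E$ of transcripts, the normalization of $\phi$ gives
$$Q_j(E)-\omega\le\mathbb E[\bar W\mathbf 1_E]\le Q_j(E).$$
Hence $\mathrm{TV}(Q_j,Q_{j+1})\le\mathbb E|\bar W-1|+\omega$. For distinct random elements $k,l$ of $B'$,
$$\mathbb E(\bar W-1)^2\le\frac{\mathbb EW_k^2-1}{j+1}+\frac j{j+1}(\mathbb EW_kW_l-1)+2\omega,\tag{B.3}$$
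where the cross term is absent if $j=0$.

**Step 3: the diagonal term.** Condition on $B=B'\setminus\{k\}$, and write
$$R_k=Q_{B+k}/Q_B=\prod_i(1+\gamma u_{ik}).$$
The conditional mean of $W_k^2$ is $\mathbb E_{Q_B}\operatorname{avg}_k\phi(B,k)^2/R_k$. Since $g\le e^{-v}\mathbf 1\{v<1\}$,
$$\frac{g^2}{R_k}\le\prod_i(1-\gamma u_{ik}),\qquad\frac{g^4}{R_k^2}\le C\prod_i(1-2\gamma u_{ik}).$$
Both products have mean one, by (B.1). Use the first bound on good transcripts, and Cauchy–Schwarz with the second on the rest. This gives
$$\mathbb EW_k^2\le(1-\eta)^{-2}+C\sqrt\omega\le1+C\eta+C/p.\tag{B.4}$$

**Step 4: the cross term.** Now condition on $B=B'\setminus\{k,l\}$. All expectations in (a)–(d) below are under $Q_B$. Write $\phi_k=\phi(B,k)$ and $\phi_{k|l}=\phi(B+l,k)$. We have $Q_{B+k+l}/Q_B=R_kR_le^J$, where
$$J=\sum_i\log(1+x_i),\qquad x_i=\frac{\gamma^2(c_{ikl}-u_{ik}u_{il})}{(1+\gamma u_{ik})(1+\gamma u_{il})}.$$
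The conditional mean of $W_kW_l$ is therefore
$$\mathbb E_{Q_B}\operatorname{avg}\ \phi_{k|l}\phi_{l|k}e^{-J}.\tag{B.5}$$
We show that (B.5) is at most $1+C\Xi$, where $\Xi=\eta(K/p+1/K)+1/p$. Put
$$X=\sum_ix_i,\qquad S=\gamma^2\sum_ic_{ikl},\qquad Y=\gamma^2\sum_iu_{ik}u_{il},$$
$$D^2=\gamma^2\sum_i(\bar c_{ikl}^2+\bar u_{ik}^2\bar u_{il}^2).$$
By (B.2) and the trivial bound $D^2\le2m$, we have $\mathbb E\operatorname{avg}D^2\le C\Xi$.

*(a) Stability of the weights.* The posterior $\nu_i^{B+l}$ has density $(1+\gamma A_l)/(1+\gamma u_{il})$ relative to $\nu_i^B$. Thus $(1+\gamma u_{il})\bar u_{ik}(B+l)$ is the maximum of $|c_{ikl}+\gamma u_{ik}|$ and the numbers
$$|\langle A_kA_h\rangle_i+\gamma\langle A_kA_lA_h\rangle_i|,\qquad h\in B\cup\{0\}.$$
It follows that
$$|\bar u_{ik}(B+l)-\bar u_{ik}|\le2(\bar c_{ikl}+\bar u_{ik}\bar u_{il}),\qquad\max(|u_{ik}|,|c_{ikl}|)\le2\bar u_{ik}(B+l).\tag{B.6}$$

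The function $g$ is $2$-Lipschitz in $\sqrt v$, so $|g(B+l,k)-g(B,k)|\le CD$. The denominators in $\phi_{k|l}$ and $\phi_k$ differ by at most $C\operatorname{avg}_kD+C/p$. Hence
$$\mathbb E\operatorname{avg}(\phi_{k|l}-\phi_k)^2\le C\Xi.\tag{B.7}$$

On good transcripts, the weights for $B$ and for every $B+l$ average to one. Therefore $\operatorname{avg}\phi_{k|l}\phi_l=\operatorname{avg}\phi_k\phi_{l|k}=1$ and $\operatorname{avg}\phi_k\phi_l\ge1-C/p$. Expanding $(\phi_{k|l}-\phi_k)(\phi_{l|k}-\phi_l)$ and using (B.7) gives
$$\mathbb E\operatorname{avg}\phi_{k|l}\phi_{l|k}\le1+C\Xi.\tag{B.8}$$

*(b) The second moment of $X$.* Define the events
$$\mathcal M=\Big\{\gamma^2\sum_i(u_{ik}^2+u_{il}^2)\le8\Big\},\qquad\mathcal H=\mathcal M\cap\Big\{\gamma^2\sum_ic_{ikl}^2\le4\Big\}.$$
The product $\phi_k\phi_l$ vanishes outside $\mathcal M$. By (B.6), $\phi_{k|l}\phi_{l|k}$ vanishes outside $\mathcal H$. On $\mathcal M$, Cauchy–Schwarz gives
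$$|X-S+Y|\le C\gamma^3\sum_i|c_{ikl}-u_{ik}u_{il}|(|u_{ik}|+|u_{il}|)\le CD.\tag{B.9}$$

By (B.1), the variables $c_{ikl}$ for different machines are orthogonal. Hence $\mathbb ES^2\le\mathbb ED^2$. By (B.2) and Lemma 3,
$$\mathbb E\operatorname{avg}Y^2\le\frac{C\gamma^4}{p^2}\sum_{i,i'}\mathbb E\Big(\sum_ku_{ik}u_{i'k}\Big)^2\le\frac{C\gamma^4(mK^2+m^2K)}{p^2}+Cm^2\omega\le C\Xi.$$
Consequently,
$$\mathbb E\operatorname{avg}X^2\mathbf 1_{\mathcal M}\le C\Xi.\tag{B.10}$$

*(c) The linear term.* Put $y_{ik}=\phi_k/(1+\gamma u_{ik})\in[0,5/2]$. For every transcript,
$$\sum_{k\ne l}\phi_k\phi_lx_i=\gamma^2\Big[\operatorname{Var}_{\nu_i^B}\Big(\sum_ky_{ik}A_k\Big)-\sum_ky_{ik}^2\operatorname{Var}_{\nu_i^B}(A_k)\Big]\ge-C\gamma^2p.$$
Thus $-\operatorname{avg}\phi_k\phi_lX\le C\gamma^2m/p\le C\eta/K$. By (B.7), (B.10) and Cauchy–Schwarz, changing the weights costs at most $C\Xi$. So
$$-\mathbb E\operatorname{avg}\phi_{k|l}\phi_{l|k}X\le C\Xi.\tag{B.11}$$

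*(d) Expanding the exponential.* We have $|J-X|\le\sum_ix_i^2\le CD^2$. On $\mathcal H$, the quantities $\sum_ix_i^2$, $|Y|$ and the middle expression of (B.9) are bounded by constants. Hence, on $\mathcal H$,
$$e^{-J}\le1-X+C(X^2+D^2)+Ce^{|S|}\mathbf 1\{|S|>1\}.\tag{B.12}$$

By (B.1), $\mathbb E\prod_i(1\pm c_{ikl}/8)=1$. Since $1+t\ge e^{t-t^2}$ for $|t|\le1/2$, this implies
$$\mathbb E\big[e^{|S|/(8\gamma^2)}\mathbf 1_{\mathcal H}\big]\le2e^{1/(16\gamma^2)}.$$
The last term of (B.12) therefore contributes at most $Ce^{-1/(16\gamma^2)}\le C/p$.

Substituting (B.12) into (B.5), and using (B.8), (B.10) and (B.11), gives $\mathbb EW_kW_l\le1+C\Xi$. Together with (B.3) and (B.4), this proves the proposition. ∎

### B.2 Proof of Lemma 1

The products $x_kf(x,y)$ have sub-exponential norm at most $CM$. With the stated probability, three things hold: no product is clipped, Bernstein's inequality controls every coordinate mean, and each Laplace variable or averaged Gaussian variable is at most $C\ell$ times its scale. Batches have size at least $cn/\ell^2$, which gives (a).

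For (b), suppose all Laplace variables are at most $e$ in magnitude. An unselected empirical entry then exceeds the smallest released magnitude by at most $3e$. Keep the released entries, and clip the unselected empirical entries at that magnitude. The resulting vector is within $3e$ of the empirical vector, and the released entries are its $j$ largest. ∎

### B.3 Proof of Lemma 2

Write $D=(X_1,\dots,X_n)$, and put
$$p_i(z)=\mathbb P(Z=z\mid X_1,\dots,X_i),\qquad R_i=p_i(Z)/p_{i-1}(Z).$$
By independence and privacy, $p_i$ and $p_{i-1}$ satisfy the $(\epsilon,\delta)$ inequality in both directions.

Given $\mathcal F_{i-1}=\sigma(Z,X_1,\dots,X_{i-1})$, the record $X_i$ has density $R_i$ relative to its marginal law $P_i$. Define the $\mathcal F_{i-1}$-measurable variable
$$E_i=\int\operatorname{dist}(R_i,[e^{-\epsilon},e^\epsilon])\,dP_i.$$
The privacy inequalities give $\mathbb EE_i\le2\delta$ and $\mathbb P(R_i>2e^\epsilon)\le2\delta$.

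For $0\le t\le2e^\epsilon$, we have $(t-1)^2\le3\epsilon^2+9\operatorname{dist}(t,[e^{-\epsilon},e^\epsilon])$. Therefore
$$\mathbb E[R_i\mathbf 1\{R_i\le2e^\epsilon\}\mid\mathcal F_{i-1}]\le1+\int(R_i-1)^2\mathbf 1\{R_i\le2e^\epsilon\}\,dP_i\le e^{3\epsilon^2+9E_i}.$$
It follows that $\prod_iR_i\mathbf 1\{R_i\le2e^\epsilon\}e^{-3\epsilon^2-9E_i}$ has mean at most one.

Outside an event of probability $4n\delta$, all the indicators equal one and $\sum_iE_i\le1$. Markov's inequality then gives
$$\frac{P(Z\mid D)}{Q(Z)}=\prod_iR_i\le e^{4n\epsilon^2+9}\le e^{5n\epsilon^2},$$
except on a further event of probability $e^{-n\epsilon^2}$. ∎

### B.4 Proof of Lemma 3

Let $A,A'$ be the two inputs restricted to the $p'$ coordinates outside $B$. Given $Z$ they are independent. Let $\Gamma,\Gamma'$ be their conditional covariance matrices. Then
$$\mathbb E[A^\top A'\mid Z]=\sum_ku_{ik}u_{i'k},\qquad\operatorname{Var}(A^\top A'\mid Z)\ge\operatorname{tr}(\Gamma\Gamma').$$

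Apply Gram–Schmidt in opposite orders to write $\Gamma=FF^\top$ with $F$ lower triangular, and $\Gamma'=GG^\top$ with $G$ upper triangular. Linear prediction is no better than conditional expectation. Hence $F_{kk}^2\ge1-t_k$ and $G_{kk}^2\ge1-t_k'$, where
$$t_k=\mathbb E\big[\mathbb E(A_k\mid A_{<k},Z)^2\mid Z\big],\qquad t_k'=\mathbb E\big[\mathbb E(A_k'\mid A'_{>k},Z)^2\mid Z\big].$$
Since $F^\top$ and $G$ are both upper triangular,
$$\operatorname{tr}(\Gamma\Gamma')=\|F^\top G\|_F^2\ge\sum_kF_{kk}^2G_{kk}^2\ge p'-\sum_k(t_k+t_k').$$

The chain rule and Pinsker's inequality give $\sum_kt_k\le2\,\mathrm{KL}(\nu_i^B\|P_B)$, and likewise for $\sum_kt_k'$. Finally, $A^\top A'$ has mean zero and variance $p'$. The law of total variance proves the lemma. ∎
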